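# Optimal Network Dependence in Distributed Stochastic Optimization under Per-Node Communication Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Round-complexity bounds in distributed optimization usually let each agent talk to all of its neighbors at once. A star is then as fast as a complete graph, although its center handles every message. We study smooth nonconvex stochastic optimization when each of $n$ agents can exchange messages with at most $k$ neighbors per round. We determine the optimal number of rounds on every connected graph, for every $k$ and every noise level, up to a factor polylogarithmic in $n$. The answer is an explicit expression in the depths and degrees of the subtrees of the graph. The lower bound holds for randomized zero-respecting methods with adaptive schedules and messages of unlimited length. The upper bound is attained by Sampled-Tree Gradient Tracking, which sends one vector per message and routes gradient corrections over random trees at logarithmically many scales. Tree routing is therefore nearly optimal on every graph, but a single tree is not enough. On the wheel with $k=1$ and exact gradients, the optimal network factor is $\widetilde\Theta(n^{1/4})$, while every method confined to one spanning tree pays $\Omega(n^{1/3})$.

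## 1 Introduction

Suppose that $n$ agents sit at the vertices of a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$ and seek a point with $\mathbb E\|\nabla f(x)\|\le\varepsilon$, where
$$
f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$
Each $f_i$ is $L$-smooth, and the initial optimality gap is at most $\Delta$. Only agent $i$ can query $f_i$. It obtains up to $B$ stochastic gradients per round, each of variance at most $\sigma^2$. Throughout, we write
$$
s:=\frac{\sigma^2}{B\varepsilon^2}.
$$

When all links can be used simultaneously, the worst-case complexity over graphs of diameter $D$ is $\Theta\big(\Delta L\varepsilon^{-2}(D+s/n)\big)$ rounds [2]. You and Pu [1] attain this dependence on $n$ and $D$ with Tree-Routed Gradient Tracking (Tree-RGT), which uses one shortest-path tree. They note that this count ignores congestion at the nodes, and they leave open how tree depth, setup cost and communication load should be traded off.

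Congestion can change the answer completely. The double-star, on which Tree-RGT gains the most over gossip, has two agents that each serve about $n/2$ neighbors in every round. Relieving the busiest node was also the original argument for decentralized training [3]. We therefore ask:

> *If each agent can talk to at most $k$ neighbors per round, how many rounds does a given graph need, and is routing over trees still optimal?*

We define two quantities $P$ and $\Lambda(s)$ from the subtrees of $\mathcal G$ and prove that, on every graph, the optimal number of rounds is
$$
\widetilde\Theta\Big(P+\frac{\Delta L}{\varepsilon^2}\,\Lambda(s)\Big). \tag{2}
$$
The tilde hides powers of $\log n$ only. The term $P$ is the one-time cost of hearing from every agent. The factor $\Lambda(s)$ can be polynomially smaller than $P$ and polynomially larger than the diameter.

### 1.1 Related Work

**Optimal network dependence.** The bounds in [1, 2, 4, 5] are worst-case statements over graphs of given diameter or spectral gap, with no limit on the load of a node. The closest results for a prescribed network are those of Tyurin and Richtárik [6], who assign a delay to each link, and Tyurin [7], who assigns a bandwidth to each link. In both models the constraint sits on the links. Our noise invariant extends the idea of the equilibrium time in [6], whose lower bound for identical local objectives also loses a factor $\log n$.

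**Methods with few partners per round.** Randomized gossip [8] and MATCHA [9] activate matchings of a given graph and are analyzed through spectral quantities. One-peer exponential graphs [10], DSGD-CECA [11] and BTPP [12] keep the load small by designing the topology. We know of no earlier matching bounds for problem (1) with limited load on an arbitrary prescribed graph.

**Tools used in the proofs.** Measuring a tree by its depth and degree, and building trees by repeated pairing, are due to Ravi [13]. We also use exponential weights for routing [14] and ball growing [15]. Our tolls are a vertex version of moving cuts [16], and our pruning step is in the spirit of hop-constrained expander decompositions [17].

The gradient estimator is a nested variance-reduction scheme [18, 19] on a binary schedule as in [20]. The hard instances build on zero-chains and soft projections [22], probabilistic zero-chains [23], and the splitting of a chain among agents [24]. On a star, our model resembles finite-sum optimization, where the factor $\sqrt n$ is known to be optimal under mean-square smoothness [18, 21]. We need each $f_i$ to be smooth and give a self-contained instance, but we claim no priority for that special case.

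### 1.2 Main Contributions

- **A lower bound on every graph.** Theorem 3.1 proves the lower half of (2). It allows adaptive randomized schedules and messages of any length.

- **A sampling theorem for trees.** Theorem 4.1 is the main technical result. It shows that the obstructions behind the lower bound are the only ones. In their absence, the average gradient can be estimated accurately over a random tree of small depth and small degree.

- **A nearly optimal method on every graph.** Theorem 4.2 proves the upper half of (2) with one vector per message. It yields the load-limited form of the diameter benchmark (Corollary 4.4) and a polynomial separation from all single-tree methods (Corollary 4.5).

| Graph | $P$ | Optimal factor $\Lambda(s)$ | One exact average per update | Optimal transient | Tree-RGT transient, no load limit |
|---|---|---|---|---|---|
| Ring | $n$ | $n+s/n$ | $n+s/n$ | $n^3$ | $n^3$ |
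| Exponential | $1$ | $1+s/n$ | $1+s/n$ | $n$ | $n$ |
| Double-star | $n$ | $\sqrt n+\sqrt s+s/n$ | $n+s/n$ | $n^3$ | $n$ |
| Wheel | $\sqrt n$ | $n^{1/4}+s^{1/3}+s/n$ | $\sqrt n+s/n$ | $n^2$ | $n$ |

*Table 1. Orders for $k=1$, omitting powers of $\log n$. The fourth column is the factor $P+s/n$ of mini-batch SGD routed over the best spanning tree. The optimal transient is the value of (2) when $s/n$ becomes the dominant term of $\Lambda(s)$, with $B=1$ and $\Delta,L,\sigma$ fixed.*

### 1.3 Notation and Assumptions

**Basic notation.** We take $\mathcal N=[n]$ with $n\ge2$ and put $\lambda:=\log_2(2n)\ge 2$. The diameter of $\mathcal G$ is $D$, and $\mu(U):=|U|/n$ for $U\subseteq\mathcal N$. A *tree* is a subtree of $\mathcal G$ with at least one vertex. It need not be spanning. We write $\operatorname{rad}\mathcal T$ for its radius, $\deg\mathcal T$ for its maximum degree, and $\mathcal T\cap U$ for its set of vertices in $U$. All implied constants are absolute.

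**Communication.** Fix integers $k,B\ge1$. In a round, each agent first makes at most $B$ simultaneous oracle queries and then names at most $k$ of its neighbors. Two agents that name each other exchange messages. For $k=1$, the active links form a matching.

**Assumption 1.1 (Smooth objectives).** Each $f_i:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Stochastic oracles).** A query of agent $i$ at $x$ returns $g_i(x,\xi)$ for a fresh independent sample $\xi$, where $\mathbb E g_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

The dimension $p$ is arbitrary, $\sigma=0$ is allowed, and no similarity among the $f_i$ is assumed.

### 1.4 Organization of the Paper

Section 2 defines the invariants and evaluates them on examples. Section 3 gives the lower bound, and Section 4 gives the method and its guarantee. Section 5 states the estimates behind that guarantee, and Section 6 concludes. All proofs are in the appendices.

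## 2 Tree Depth and Load as Measures of Network Dependence

### 2.1 The Poise of a Tree

Adapting the terminology of [13], we define the *poise* of a tree by
$$
\pi(\mathcal T):=\max\{1,\ \operatorname{rad}\mathcal T,\ \deg\mathcal T/k\}.
$$
It measures communication time up to a logarithmic factor.

**Lemma 2.1 (Poise and rounds).**

(a) Fix an agent $v$ and $t\ge1$ consecutive rounds. All agents that can reach $v$, or be reached from $v$, by a chain of exchanges in these rounds lie in one tree of poise at most $t$.

(b) Any vertex of a tree $\mathcal T$ can collect the sum of vectors held by the vertices of $\mathcal T$, or broadcast a vector to them, in at most $2\lambda\pi(\mathcal T)$ rounds with one vector per message.

*Proof.* See Appendix A.1.

### 2.2 Three Graph Invariants

**Reaching everyone.** Let
$$
P:=\min\{\pi(\mathcal T):\mathcal T\text{ is a spanning tree}\}.
$$

**Reaching many groups.** A *group system* $\mathcal S=(S_1,\dots,S_m)$ consists of $m\ge1$ disjoint sets of agents of a common size $a\ge1$. Put $\omega(\mathcal S):=a\sqrt m/n$, and let $\pi(\mathcal S)$ be the least poise of a tree that meets more than $m/2$ of the groups. Define
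$$
\Gamma:=\max_{\mathcal S}\ \omega(\mathcal S)\,\pi(\mathcal S).
$$
If the groups hold orthogonal unit gradients, then $\omega(\mathcal S)$ is the norm of their contribution to $\nabla f$, and $\pi(\mathcal S)$ measures the time needed to learn most of it.

**Reaching many samples.** For a nonempty set $U\subseteq\mathcal N$, let
$$
r_s(U):=\min_{\mathcal T:\,\mathcal T\cap U\neq\emptyset}\max\Big\{\pi(\mathcal T),\ \frac{s\,\mu(U)^2}{|\mathcal T\cap U|}\Big\},
\qquad
\Sigma(s):=\max_{U}\ \mu(U)\,r_s(U).
$$
The inner maximum balances the time to reach agents of $U$ against the time they need to average out their noise.

The factor in (2) is
$$
\Lambda=\Lambda(s):=\Gamma+\Sigma(s).
$$

**Lemma 2.2 (General bounds).** On every graph,
$$
\frac D2\le P\le\max\Big\{D,\frac nk\Big\},\qquad
1\le\Gamma\le D+\sqrt{\frac Pk},\qquad
\frac sn\le\Sigma(s)\le\frac sn+\min\Big\{P,\ D+\sqrt{\frac sk}\Big\}.
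$$

*Proof.* See Appendix A.2.

### 2.3 Four Graph Families

For $2\le D\le n-1$, the *double broom* consists of a path on $D-1$ vertices and $n-D+1$ leaves, divided as evenly as possible between the two ends of the path. It is the star for $D=2$ and the double-star for $D=3$. The *wheel* is a cycle on $n-1$ vertices together with a hub adjacent to all of them. The *exponential graph* on $\mathbb Z_n$, with $n$ a power of two, joins vertices whose cyclic distance is a power of two.

**Lemma 2.3 (Examples).**

(a) On the double broom, $P=\Theta(D+n/k)$ and $\Lambda=\Theta(D+\sqrt n/k+\sqrt{s/k}+s/n)$.

(b) On the ring, $P=\Theta(n)$ and $\Lambda=\Theta(n+s/n)$.

(c) On the exponential graph, $P=O(\log n)$ and $\Lambda=\widetilde\Theta(1+s/n)$.

(d) On the wheel with $k=1$, $P=\Theta(\sqrt n)$ and $\Lambda=\Theta(n^{1/4}+s^{1/3}+s/n)$. Every spanning tree of the wheel, regarded as a graph in its own right, has $\Gamma=\Omega(n^{1/3})$.

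*Proof.* See Appendix A.3.

## 3 Network Dependence and Graph-by-Graph Optimality

### 3.1 The Algorithm Class

We use the zero-respecting class of [1, 2] with the load limit added. The queries, partners and messages of an agent may be any measurable functions of $\mathcal G$, the problem parameters, a shared random seed, and its own observations.

Each agent has a set of *known coordinates*, which is initially empty. An oracle response adds its support to this set, and an exchange adds all coordinates known to the partner. Queries must be supported on known coordinates. The output is produced by an agent that the algorithm designates in advance, and it must be supported on that agent's known coordinates. Unlike [1, 2], we do not allow a free final average over the agents.

Let $\mathsf T_\varepsilon=\mathsf T_\varepsilon(\mathcal G,k,B)$ be the least $t$ such that some algorithm in this class achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ after $t$ rounds on every instance satisfying Assumptions 1.1 and 1.2. The algorithm may be tailored to $\mathcal G$.

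### 3.2 A Lower Bound on Every Graph

**Theorem 3.1 (Lower bound).** There are absolute constants $c_0,c\in(0,1)$ such that, for every $\mathcal G$, $k$, $B$, $\sigma$ and every $\varepsilon^2\le c_0\Delta L$,
$$
\mathsf T_\varepsilon\ \ge\ c\left[P+\frac{\Delta L}{\varepsilon^2}\Big(\Gamma+\frac sn+\frac{\Sigma(s)}{\lambda}\Big)\right].
$$

*Proof.* See Appendix B.2.

The hard instance is a chain in which each link opens only after more than half of the groups have contributed to the previous link. Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. For $u=(u_1,\dots,u_N)\in(\mathbb R^m)^N$, put
$$
\varphi(u_j):=\frac{u_j}{\sqrt{1+\|u_j\|^2}},\qquad z_j:=\frac{\langle\mathbf 1,\varphi(u_j)\rangle}{\sqrt m},\qquad z_0:=1.
$$
For $\nu\in[m]$, define
$$
H_\nu(u):=-\sum_{j=1}^N\Psi(z_{j-1})\Big([\varphi(u_j)]_\nu+\frac1{\sqrt m}\Big)+\frac{\|u\|^2}{20\sqrt m}.
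$$
Their normalized sum is
$$
H(u):=\frac1{\sqrt m}\sum_{\nu=1}^mH_\nu(u)=-\sum_{j=1}^N\Psi(z_{j-1})(z_j+1)+\frac{\|u\|^2}{20}.
$$
Call a block $u_j$ *full* if it has more than $m/2$ nonzero entries.

**Lemma 3.2 (A majority chain).** There are constants $L_0\ge1$ and $c_1\in(0,1]$, independent of $m$ and $N$, with the following properties.

(a) Each $H_\nu$ is $L_0$-smooth, and $H(0)-\inf H\le2N$.

(b) If $u_N$ is not full, then $\|\nabla H(u)\|\ge c_1$.

(c) Suppose that $u_j$ is not full and $[u_j]_{\nu'}=0$. Then $|\partial H_\nu/\partial[u_j]_{\nu'}|\le1$. This derivative can be nonzero only if $\nu'=\nu$ and, when $j>1$, the block $u_{j-1}$ is full.

*Proof.* See Appendix B.1.

## 4 Sampled-Tree Gradient Tracking

### 4.1 Random Routing Trees

A bound on $\Gamma$ only provides trees through some representatives of prescribed groups, and those representatives may form a badly biased sample. The next theorem shows that accurate samples can be collected at almost the same cost.

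**Theorem 4.1 (Sampling over trees).** There is an absolute constant $C_1\ge1$ with the following property. For every $\mathcal G$, $k$ and $s$, there is a root $o\in\mathcal N$ such that each $b\in\{1,2,4,\dots\}$ with $b\le n$ admits a random pair $(w,\mathcal T)$, with $w\in\mathbb R^n$, satisfying:

(a) $\mathcal T$ is a tree that contains $o$ and the support of $w$, and always $\pi(\mathcal T)\le C_1\lambda^4\Lambda n/b$;

(b) for all vectors $z_1,\dots,z_n$ of Euclidean norm at most one,
$$
\mathbb E\Big\|\sum_{i=1}^n\Big(w_i-\frac1n\Big)z_i\Big\|^2\le C_1\lambda\,\frac{b^2}{n^2};
$$

(c) $s\,\mathbb E\|w\|^2\le C_1\lambda\Lambda n/b$.

*Proof.* See Appendix C.1.

Thus an average can be estimated to accuracy $\delta=b/n$ in $\widetilde O(\Lambda/\delta)$ rounds. Part (c) says that the weights are also spread widely enough to suppress the oracle noise in that time.

### 4.2 The Method

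Let $J:=\lfloor\log_2n\rfloor$. The *level* of an iteration $t\ge0$ is the largest $j\le J$ such that $2^j$ divides $t$. If this level is $j<J$, put $t^-:=t-2^j$. Set
$$
\gamma:=\frac1{2\sqrt{C_1}\,\lambda^{3/2}L},\qquad
M:=\Big\lceil\frac{4\Delta}{\gamma\varepsilon^2}\Big\rceil,\qquad
h_J:=\lceil2\lambda^2\Lambda\rceil,\qquad
h_j:=\lceil8C_1\lambda^3\Lambda2^j\rceil\quad(j<J).
$$
In an iteration of level $j$, the symbol $\hat g_i(x)$ denotes the mean of $Bh_j$ fresh stochastic gradients of $f_i$ at $x$. Computing it takes $h_j$ rounds.

**Algorithm 1 (Sampled-Tree Gradient Tracking).** The root starts from $x^{(0)}=0$. For $t=0,\dots,M-1$, let $j$ be the level of $t$ and do the following.

1. If $j=J$, broadcast $x^{(t)}$ over a spanning tree of poise $P$ and collect
$$y^{(t)}=\frac1n\sum_i\hat g_i(x^{(t)}).$$
2. If $j<J$, use the shared seed to draw a fresh pair $(w,\mathcal T)$ from Theorem 4.1 with $b=2^{J-j}$. Broadcast $x^{(t)}$ and $x^{(t^-)}$ over $\mathcal T$, collect the weighted sum below, and set
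$$
y^{(t)}=y^{(t^-)}+\sum_iw_i\big[\hat g_i(x^{(t)})-\hat g_i(x^{(t^-)})\big].
$$
3. The root sets $x^{(t+1)}=x^{(t)}-\gamma y^{(t)}$.

The output $\hat x$ is chosen uniformly from $x^{(0)},\dots,x^{(M-1)}$.

As in Tree-RGT, descent takes place at the root. The difference is that each correction uses its own tree. Corrections of level $j$ cost about $2^j$ times as much as those of level $0$ and occur $2^j$ times less often.

### 4.3 Convergence Guarantees

**Theorem 4.2 (Upper bound).** Let Assumptions 1.1 and 1.2 hold, and let $\varepsilon^2\le\Delta L$. Algorithm 1 belongs to the class of Section 3.1, sends one vector of $\mathbb R^p$ per message, and satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. It always terminates within
$$
O\Big(\lambda P+\lambda^{15/2}\,\Lambda(s)\,\frac{\Delta L}{\varepsilon^2}\Big)
$$
rounds.

*Proof.* See Appendix C.2.

In the following corollaries, $\varepsilon^2\le c_0\Delta L$.

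**Corollary 4.3 (Optimality on every graph).** For every connected graph and all $k$, $B$ and $\sigma$,
$$
\mathsf T_\varepsilon(\mathcal G,k,B)=\widetilde\Theta\Big(P+\frac{\Delta L}{\varepsilon^2}\Big[\Gamma+\Sigma\Big(\frac{\sigma^2}{B\varepsilon^2}\Big)\Big]\Big).
$$

**Corollary 4.4 (The diameter benchmark with limited load).** For $2\le D\le n-1$, the maximum of $\mathsf T_\varepsilon(\mathcal G,k,B)$ over graphs with $n$ vertices and diameter $D$ is
$$
\widetilde\Theta\left(\frac{\Delta L\sigma^2}{nB\varepsilon^4}+\frac{\Delta L\sigma}{\sqrt{kB}\,\varepsilon^3}+\frac{\Delta L}{\varepsilon^2}\Big(D+\frac{\sqrt n}k\Big)+\frac nk\right).
$$

**Corollary 4.5 (One tree is not enough).** On the wheel with $k=1$ and $\sigma=0$,
$$\mathsf T_\varepsilon=\widetilde\Theta(\sqrt n+n^{1/4}\Delta L/\varepsilon^2).$$
Every algorithm in the class that communicates only over one fixed spanning tree needs $\Omega(n^{1/3}\Delta L/\varepsilon^2)$ rounds.

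*Proofs.* See Appendix C.3.

*Remark 4.6 (Preprocessing).* The distributions in Theorem 4.1 depend only on $\mathcal G$, $k$ and $s$, so the whole schedule can be drawn before any data are seen. As with the factorization used by DeFacto [2], this preprocessing is not charged. We make no claim about its computational cost.

## 5 Convergence Analysis

We first develop a duality between trees of small poise and vertex tolls. We then use it to assign a sampling rate to each agent, and finally bound the tracking error.

### 5.1 Tolls and Trees

A *toll* is a function $\ell:\mathcal N\to\mathbb Z_{\ge0}$, with total $\|\ell\|:=\sum_v\ell(v)$. Let $d_\ell$ be the shortest-path metric in which the edge $uv$ has length $1+\ell(u)+\ell(v)$. Write $B_\ell(v,r)$ for its closed balls. A set is *$(\ell,r)$-separated* if its elements are at pairwise $d_\ell$-distance greater than $r$.

Groups that a small toll can pull apart are expensive to reach.

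**Lemma 5.1 (Tolls force large poise).** Let $m\ge\max\{2,k\|\ell\|\}$, and let $a\ge1$ be an integer. Suppose that $m$ sets, each with at least $a$ vertices, are at pairwise $d_\ell$-distance greater than $\rho>0$. Then $a\sqrt m<6n\Gamma/\rho$.

*Proof.* See Appendix D.2.

Conversely, a set that no small toll can pull apart is cheap to connect.

**Lemma 5.2 (Building a tree).** Let $S\neq\emptyset$ and $K,r\ge1$. Suppose that, for every toll $\ell$, each $(\ell,r)$-separated subset of $S$ has at most $1+K\|\ell\|$ elements. Then $\mathcal G$ has a subgraph of maximum degree at most $6\lambda(\lambda+6Kr)$ in which all of $S$ lies within $3\lambda r$ hops of one vertex of $S$.

*Proof.* See Appendix D.3.

### 5.2 Nested Cores and Sampling Rates

Fix a power of two $b\le n$, and put
$$
\rho:=\frac{6n\Lambda}b,\qquad R:=2\lambda\rho,\qquad R^*:=3\lambda R,\qquad\mathcal A:=\{1,2,4,\dots,b\}. \tag{3}
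$$
For $W\subseteq\mathcal N$, the vertices that a toll leaves with little company are
$$
\operatorname{Light}_a(W,\ell):=\{v\in W:\ |B_\ell(v,R)\cap W|\le a\}.
$$

**Lemma 5.3 (Nested cores).** There are sets $W_1\subseteq W_2\subseteq W_4\subseteq\dots\subseteq W_b$ such that, for all $a\in\mathcal A$ and all tolls $\ell$,
$$
|\mathcal N\setminus W_a|\le\frac{32b^2}a,\qquad|\operatorname{Light}_a(W_a,\ell)|\le8ak\|\ell\|.
$$

*Proof.* See Appendix D.4.

For $v\in W_b$, let $a(v)$ be the least $a\in\mathcal A$ with $v\in W_a$. We will sample $v$ with probability $1/a(v)$. The first bound of Lemma 5.3 controls the variance of this sample, and the second controls the cost of collecting it. Call $v$ *$\ell$-exposed* if $v\in\operatorname{Light}_{a(v)}(W_{a(v)},\ell)$.

**Lemma 5.4 (Packing bound).** An $(\ell,R^*)$-separated subset of $W_b$ with no $\ell$-exposed vertex has at most $1+16\lambda k\|\ell\|$ elements. In particular, any two vertices of $W_b$ are within $R^*$ hops in $\mathcal G$.

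*Proof.* See Appendix D.5.

### 5.3 The Tracking Error

Lemmas 5.1–5.4 yield Theorem 4.1, which in turn gives the following estimate.

**Lemma 5.5 (Accumulated error).** In Algorithm 1, the errors $e^{(t)}:=y^{(t)}-\nabla f(x^{(t)})$ satisfy
$$
\sum_{t<M}\mathbb E\|e^{(t)}\|^2\le\frac14\sum_{t<M}\mathbb E\|y^{(t)}\|^2+\frac{M\varepsilon^2}2.
$$

*Proof.* See Appendix D.6.

## 6 Conclusion

With limited load at the nodes, the complexity of problem (1) on a given graph is governed by three costs: reaching everyone once, repeatedly reaching many groups, and repeatedly reaching many samples. Routing over random trees meets all three up to powers of $\log n$, whereas the best single spanning tree can lose a power of $n$.

Several questions remain open. We have not determined the logarithmic factors or given a polynomial-time construction of the sampling distributions. The lower bound is proved only for zero-respecting methods. Our model also charges for partners, and a model that charges for transmitted coordinates may have a different answer.

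## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.1

(a) The links used in these rounds form a graph of maximum degree at most $kt$. In that graph, all the agents in question are within distance $t$ of $v$. Take its breadth-first tree from $v$, truncated at depth $t$.

(b) Root $\mathcal T$ at the collecting vertex, and put $d:=\lceil\deg\mathcal T/k\rceil\le2\pi(\mathcal T)$. Let $h(v)$ and $n(v)$ be the height and size of the subtree rooted at $v$. Set $j(v):=\lfloor\log_2n(v)\rfloor$ and $\tau(v):=h(v)+d\,j(v)$. We arrange, by induction, that $v$ holds the sum over its subtree after round $\tau(v)$.

A child $u$ with $j(u)<j(v)$ has $\tau(u)\le\tau(v)-d-1$. These children transmit, $k$ at a time, in rounds $\tau(v)-d,\dots,\tau(v)-1$. At most one child has $j(u)=j(v)$. It has $\tau(u)<\tau(v)$ and transmits in round $\tau(v)$.

Each vertex transmits only after it has finished receiving, so its load never exceeds $k$. At the root, $\tau\le2\operatorname{rad}\mathcal T+d\log_2n\le2\lambda\pi(\mathcal T)$. Reversing the schedule gives the broadcast. ∎

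### A.2 Proof of Lemma 2.2

Any $m$ vertices lie in a tree of poise at most $\max\{D,m/k\}$. Indeed, take a breadth-first tree from one of them and keep only the paths to the others. The result has at most $m$ leaves, hence degree at most $m$. This gives the upper bound on $P$. The lower bound holds because every spanning tree has diameter at least $D$.

The single group $\mathcal N$ gives $\Gamma\ge1$. A system of $m$ groups has $\omega(\mathcal S)\le m^{-1/2}$ and
$$\pi(\mathcal S)\le\min\{P,\max\{D,m/k\}\}\le D+\sqrt{Pm/k}.$$
This gives the upper bound on $\Gamma$.

Taking $U=\mathcal N$ gives $\Sigma(s)\ge s/n$. For any $U$, a spanning tree gives $r_s(U)\le P+s/n$. A tree through $\min\{|U|,\lfloor\sqrt{sk}\rfloor+1\}$ vertices of $U$ gives $r_s(U)\le D+\sqrt{s/k}+s/n$. ∎

### A.3 Proof of Lemma 2.3

Since $P,\Gamma\ge1$ and $\Sigma(s)\ge s/n$, we may assume that $n$ is large. All upper bounds follow from Lemma 2.2, except those on $P$ and $\Sigma$ given below.

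(a) Order the vertices from one end of the broom to the other. The first and the last $\lfloor n/4\rfloor$ vertices each include at most $D/4$ path vertices. These two groups are therefore at distance $\Omega(D)$, which gives $\Gamma=\Omega(D)$. If $D>n/2$, this suffices, because $\sqrt s\le n+s/n$.

If $D\le n/2$, there are more than $n/2$ leaves, and a tree of poise $r$ contains at most $2kr$ of them. Hence $P=\Omega(n/k)$. Taking the leaves as singleton groups gives $\Gamma=\Omega(\sqrt n/k)$. Taking them as $U$ gives $\Sigma(s)=\Omega(\sqrt{s/k})$.

(b) Two opposite arcs of $\lfloor n/4\rfloor$ vertices give $\Gamma=\Omega(n)$.

(c) The degree and diameter are both $O(\log n)$, so a breadth-first tree gives $P=O(\log n)$.

(d) Deleting the hub, if present, from a tree of poise $r$ leaves at most $r$ arcs of the cycle, each with at most $2r+1$ vertices. Such a tree has $O(r^2)$ vertices. This gives $P=\Omega(\sqrt n)$ and, with $U=\mathcal N$, $\Sigma(s)=\Omega(s^{1/3})$.

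Now take $m=\lfloor\sqrt{n-1}\rfloor$ disjoint arcs of $m$ vertices as groups. A tree of poise $r\le m/4$ meets at most $2r\le m/2$ of them. Hence $\Gamma=\Omega(n^{1/4})$.

For the upper bounds, fix an integer $r\ge1$ and cut the cycle into $\lceil(n-1)/r\rceil$ arcs of at most $r$ vertices. Join to the hub the $r$ arcs that contain the most vertices of $U$, or all arcs if there are fewer than $r$. The resulting tree has poise $O(r)$ and contains an $\Omega(\min\{1,r^2/n\})$ fraction of $U$. The choice $r=\lceil\sqrt n\rceil$ makes it spanning, so $P=O(\sqrt n)$. The choice $r=\lfloor s^{1/3}\rfloor+1$ gives $\Sigma(s)=O(1+s^{1/3}+s/n)$.

Finally, a spanning tree of the wheel consists of arcs, each joined to the hub by one edge. Put $a:=\lceil n^{1/3}\rceil$ and distinguish two cases.

- Suppose that at least half of the cycle lies in arcs of at most $a$ vertices. Merge these arcs into $m=\Theta(n/a)$ bundles with sizes in $[a,2a)$, and trim each bundle to size $a$. A subtree that meets more than half of the bundles has hub degree above $m/2$. Thus $\Gamma=\Omega(\sqrt m)=\Omega(n^{1/3})$.
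- Otherwise, at least half of the cycle lies in longer arcs. Each of these contains a pendant path that starts at its attachment vertex and has at least half of its vertices. The inner quarters of these paths form one group, and the outer quarters form another. The two groups have size $\Omega(n)$ and distance $\Omega(a)$. Thus $\Gamma=\Omega(n^{1/3})$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.2

The Jacobian of $\varphi$ at $v$ is $(I-\varphi(v)\varphi(v)^\top)/\sqrt{1+\|v\|^2}$. By Cauchy–Schwarz, a block that is not full has $|z_j|\le1/\sqrt2<3/4$.

(a) For a unit vector $e$, the value, gradient and Hessian of $v\mapsto\langle e,\varphi(v)\rangle$ have norms at most $1$, $1$ and $6$, respectively. Each summand of $H_\nu$ therefore has a Hessian bounded by an absolute constant. Every block occurs in at most two summands, so $H_\nu$ is $L_0$-smooth for an absolute $L_0$. Moreover, $H(0)\le0$ and $H\ge-2N$.

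(b) Let $j$ be the first index with $z_j<4/5$. Then $\Psi(z_{j-1})=1$, and
$$\nabla_{u_j}H=-\alpha\nabla_{u_j}z_j+u_j/10\qquad\text{for some }\alpha\in[1,1+2\|\Psi'\|_\infty].$$
Let $r:=\|u_j\|$, and let $\theta\in[0,\pi]$ be the angle between $u_j$ and $\mathbf 1$, with $\theta=0$ if $r=0$. Splitting into tangential and radial parts gives
$$
\|\nabla_{u_j}H\|^2=\frac{\alpha^2\sin^2\theta}{1+r^2}+\Big(\frac r{10}-\frac{\alpha\cos\theta}{(1+r^2)^{3/2}}\Big)^2 .
$$
This expression vanishes only if $\theta=0$ and $r(1+r^2)^{3/2}=10\alpha\ge10$. When $\theta=0$, however, the constraint $z_j=r\cos\theta/\sqrt{1+r^2}\le4/5$ forces $r\le4/3$, and then $r(1+r^2)^{3/2}<7$.

The expression is therefore positive and continuous on a closed set of triples $(r,\theta,\alpha)$ that does not depend on $m$ or $N$. It tends to infinity with $r$, uniformly in $\theta$ and $\alpha$. Its infimum is a positive absolute constant.

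(c) Here $\Psi'(z_j)=0$ and $[\varphi(u_j)]_{\nu'}=0$. The derivative therefore equals $-\Psi(z_{j-1})\mathbf 1\{\nu=\nu'\}/\sqrt{1+\|u_j\|^2}$, and the claim follows. ∎

### B.2 Proof of Theorem 3.1

Put $c_0:=c_1^2/(32L_0)$.

**Step 1: $\mathsf T_\varepsilon\ge P/2$.** On $\mathbb R$, let $f_i(x)=Lx^2/2-\beta_ix$, with exact gradients. Take $\beta_i=\vartheta+A(\chi_i-\bar\chi)$, where $\vartheta=\pm4\varepsilon$ with equal probability, the $\chi_i$ are independent standard Gaussians, and $\bar\chi$ is their mean. Then $f'(x)=Lx-\vartheta$, and the initial gap is $8\varepsilon^2/L\le\Delta$.

Fix the seed and a number of rounds $t<P/2$. The state of an agent after a round is determined by the inputs and previous states of itself and of the agents it names. Evaluate the final state of the output agent by this recursion. The evaluation reads the inputs $\beta_i$ one at a time, and each index is determined by the values already read.

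Every agent whose input is read lies within $t$ arcs of the output agent in the digraph "$v$ names $u$ in some round". That digraph has out-degree at most $kt$. If $t\ge1$, these agents thus lie in a tree of radius at most $t$ and degree at most $kt+1$, whose poise is at most $2t<P$. Hence at most $n-1$ inputs are read. The same is true if $t=0$.

Read further inputs until exactly $n-1$ have been read. Given $\vartheta$, the inputs are exchangeable, so the sequence read has the law of $(\beta_1,\dots,\beta_{n-1})$. This law is Gaussian with mean $\vartheta\mathbf 1$ and nonsingular covariance $A^2(I-\mathbf 1\mathbf 1^\top/n)$. For large $A$, the laws for the two signs are at total variation distance at most $1/2$. It follows that $\mathbb E|L\hat x-\vartheta|\ge2\varepsilon$, so the algorithm fails on some instance.

**Step 2: the term $\Gamma$.** Fix a group system $\mathcal S$, and put
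$$
\omega:=\omega(\mathcal S),\qquad\beta:=\frac{4L_0\varepsilon}{c_1L\omega},\qquad N:=\Big\lfloor\frac{c_0\omega\Delta L}{\varepsilon^2}\Big\rfloor .
$$
Suppose that $N\ge1$. Let $f_i(x):=(L\beta^2/L_0)H_\nu(x/\beta)$ for $i\in S_\nu$, and let $f_i:=0$ for all other agents. Then $f(x)=\omega(L\beta^2/L_0)H(x/\beta)$. By Lemma 3.2, Assumption 1.1 holds, and $\|\nabla f(x)\|\ge4\varepsilon$ unless the last block of $x$ is full. We use exact gradients.

Let $t_j$ be the first round after which some agent knows more than $m/2$ coordinates of block $j$, with $t_0:=0$. No query up to round $t_j$ has a full block $j$. By Lemma 3.2(c), up to that round the coordinate $(j,\nu)$ can originate only at an agent of $S_\nu$, and only after round $t_{j-1}$.

Some agent is therefore reached from more than $m/2$ groups during rounds $t_{j-1}+1,\dots,t_j$. Lemma 2.1(a) gives $t_j\ge t_{j-1}+\pi(\mathcal S)$. Hence $\mathsf T_\varepsilon\ge N\pi(\mathcal S)$, which also holds trivially if $N=0$. Since $\pi(\mathcal S)\le P\le2\mathsf T_\varepsilon$,
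$$
c_0\,\omega\,\pi(\mathcal S)\frac{\Delta L}{\varepsilon^2}\le(N+1)\pi(\mathcal S)\le3\mathsf T_\varepsilon .
$$

**Step 3: the term $s/n$.** We may now assume $\sigma>0$, because $\Sigma(0)=1\le\Gamma$. Apply the construction of Step 2 to a single group $U$, so that $m=1$ and $\omega=\mu(U)$.

Let $j(x)$ be the index of the last nonzero coordinate of $x$, with $j(0):=0$. By Lemma 3.2(c), $\nabla f_i(x)$ vanishes beyond coordinate $j(x)+1$. That coordinate has magnitude at most $G:=4\varepsilon/(c_1\omega)$.

Following [23], the oracle multiplies this coordinate, if it exists, by $\xi/q$. Here $\xi$ is Bernoulli with parameter $q:=\min\{1,G^2/\sigma^2\}$. Assumption 1.2 holds, and
$$
Bq\le\frac{C_2}{s\omega^2},\qquad C_2:=\frac{16}{c_1^2}.
$$
Call a query by an agent of $U$ *successful* if $\xi=1$. Every set of known coordinates is an initial segment of $[N]$. An agent first learns coordinate $j$ either through an exchange or through a successful query with $j(x)=j-1$. If coordinate $N$ is unknown to all agents with probability at least $1/2$, then $\mathbb E\|\nabla f(\hat x)\|\ge2\varepsilon$.

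Take $U=\mathcal N$, so that $N\ge1$. Reaching coordinate $N$ takes at least $N$ successes, while $t$ rounds produce at most $tnBq$ successes in expectation. Markov's inequality gives
$$\mathsf T_\varepsilon\ge \frac{N}{2nBq}=\Omega\Big(\frac{\Delta L}{\varepsilon^{2}}\cdot\frac sn\Big).$$

**Step 4: the term $\Sigma(s)$.** Take any nonempty $U$ in the instance of Step 3, and put $r:=r_s(U)$. We must show that $\omega r\Delta L/(\lambda\varepsilon^2)=O(\mathsf T_\varepsilon)$.

If $r<2C_2$, this follows from Step 2 and $\Gamma\ge1$. If $N<4\lambda$, the quantity is $O(r)=O(P+s/n)$, and Steps 1 and 3 apply. Assume that neither holds, and divide time into windows of $h:=\lfloor r/(2C_2)\rfloor\ge1$ rounds. Since $h<r$, the definition of $r_s(U)$ shows that every tree of poise at most $h$ contains at most $s\omega^2/r$ agents of $U$. A one-vertex tree shows that $r\le s\omega^2$.

Condition on the history at the start of a window, and let $j_0$ be the largest coordinate known to any agent, or $0$ if there is none. Let $Q_i$ be the number of queries made in this window by agents of $U$ with $j(x)=j_0+i-1$. Let $Z_i$ be the number of these queries that succeed. Each coin is independent of the decision to make its query, so $\mathbb EZ_i=q\,\mathbb EQ_i$. In particular, $\mathbb EZ_1\le qBhn\le n/2$.

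An agent that knows coordinate $j_0+i$ during the window has been reached from one of the $Z_i$ successes. By Lemma 2.1(a), each success reaches at most $s\omega^2/r$ agents of $U$ within the window. Thus $Q_{i+1}\le Z_i\,Bh\,s\omega^2/r$, and so $\mathbb EZ_{i+1}\le\frac12\mathbb EZ_i$.

The largest known coordinate therefore advances by at least $i$ with probability at most $n2^{-i}$. Its expected advance in one window is at most $2\lambda$. After $\lfloor N/(4\lambda)\rfloor$ windows, coordinate $N$ is still unknown with probability at least $1/2$. Hence
$$
\mathsf T_\varepsilon\ge h\Big\lfloor\frac N{4\lambda}\Big\rfloor=\Omega\Big(\frac{\omega r\Delta L}{\lambda\varepsilon^2}\Big).
$$
Combining the four steps proves the theorem. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

If $b>n/128$, take $w=0$ and $\mathcal T=\{o\}$. The three claims then hold for any root, provided $C_1\ge128^2$. Assume from now on that $b\le n/128$, and use the notation of Section 5.2. We also use facts (F1) and (F2) from Appendix D.1.

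**The root.** For each such $b$, the top core $W_b$ has at least $3n/4$ vertices, and any two of them are within $R^*$ hops. Choose $o$ in the top core for the largest such $b$. Any two top cores intersect, and $R^*$ grows as $b$ decreases. Thus, for every $b$, all of $W_b$ lies within $2R^*$ hops of $o$.

**Cells.** Put $U_1:=\mathcal N$. While $|U_j|\ge b$, choose a tree $\mathcal T_j$ attaining $r_s(U_j)$, and set
$$
A_j:=\mathcal T_j\cap U_j,\qquad U_{j+1}:=U_j\setminus A_j,\qquad\theta_j:=|A_j|/|U_j|.
$$
The cells $A_j$ are nonempty and disjoint, and they miss fewer than $b$ vertices. All sums over $j$ below range over these cells. We have $r_s(U_j)\le\Lambda/\mu(U_j)\le\rho$ and $\sum_j\theta_j\le\sum_{i\le n}1/i\le\lambda$. Consequently,
$$
\pi(\mathcal T_j)\le\rho,\qquad
\frac s{n^2}\sum_j|U_j|=\sum_j\theta_j\frac{s\,\mu(U_j)^2}{|A_j|}\le\lambda\rho. \tag{4}
$$

**Weights.** Let $A_{j,a}:=\{v\in A_j\cap W_b:a(v)=a\}$, and let $W'$ be the union of these sets. Then $|\mathcal N\setminus W'|\le33b$.

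Order each nonempty $A_{j,a}$ cyclically by applying (F1) in $\mathcal T_j$, and put
$$\kappa_{j,a}:=\min\{|A_{j,a}|,\lceil a\theta_j\rceil\}.$$
For $v\in A_{j,a}$, let $I(v)$ consist of $v$ and its $\kappa_{j,a}-1$ successors. Let $F_v\subseteq\mathcal T_j$ be the union of $v$ and the $\kappa_{j,a}-1$ tree paths that join consecutive elements of $I(v)$. A sampled vertex $v$ will report the mean over $I(v)$, which reduces its noise.

Form $S$ by including each $v\in W'$ independently with probability $1/a(v)$, and set
$$
\tilde w:=\frac1n\sum_{v\in S}a(v)\,\frac{\mathbf 1_{I(v)}}{|I(v)|}.
$$
Each vertex of $A_{j,a}$ lies in $I(v)$ for exactly $\kappa_{j,a}$ choices of $v$. Hence $\mathbb E\tilde w=\mathbf 1_{W'}/n$.

**Accuracy.** If $\|z_i\|\le1$ for all $i$, then $\sum_i(\tilde w_i-1/n)z_i$ has a mean of norm at most $33b/n$. By independence and Lemma 5.3, its variance is at most
$$
\frac1{n^2}\sum_{v\in W'}(a(v)-1)\le\frac1{n^2}\sum_{a\in\mathcal A,\,a\ge2}a\,|\mathcal N\setminus W_{a/2}|\le\frac{64\lambda b^2}{n^2}.
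$$
So $\tilde w$ satisfies (b).

**Spread.** Summing over the nonempty sets $A_{j,a}$ in one cell gives
$$
\sum_a\frac{a|A_{j,a}|}{\kappa_{j,a}}\le\sum_a\Big(a+\frac{|A_{j,a}|}{\theta_j}\Big)\le2b+|U_j|\le3|U_j|.
$$
By independence, and since $|U_1|=n$,
$$
\mathbb E\|\tilde w\|^2\le\frac1n+\frac1{n^2}\sum_{v\in W'}\frac{a(v)}{|I(v)|}\le\frac4{n^2}\sum_j|U_j|.
$$
Now (4) gives $s\,\mathbb E\|\tilde w\|^2\le4\lambda\rho$. So $\tilde w$ satisfies (c).

**Connecting the sample.** Fix a toll $\ell$ with $\|\ell\|=h\ge1$. By Lemma 5.3, the expected number of $\ell$-exposed vertices in $S$ is at most $\sum_{a\in\mathcal A}8akh/a\le8\lambda kh$. By (F2), this number exceeds $20\lambda kh$ with probability at most $(2n)^{-4h}$.

There are at most $n^h$ tolls of total $h$, and the zero toll exposes no vertex. Thus, outside an event of probability at most $\sum_{h\ge1}(16n^3)^{-h}\le1/(2n^2)$, every toll $\ell$ exposes at most $20\lambda k\|\ell\|$ vertices of $S$.

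Outside that event, Lemma 5.4 shows that a nonempty $S$ satisfies the hypothesis of Lemma 5.2 with $K=36\lambda k$ and $r=R^*=6\lambda^2\rho$. We obtain a subgraph of maximum degree $O(k\lambda^4\rho)$ in which $S$ lies within $O(\lambda^3\rho)$ hops of some $v^*\in S$.

**Connecting the sets $I(v)$.** By (4), each $F_v$ has diameter at most $2\rho$ and degree at most $k\rho$. For a vertex $x$, the quantity
$$X_x:=\frac1{k\rho}\sum_{v\in S}\deg_{F_v}(x)$$
is therefore a sum of independent variables with values in $[0,1]$.

By (F1), an edge of $\mathcal T_j$ lies in $F_v$ for at most $2(\kappa_{j,a}-1)\le2a\theta_j$ vertices $v\in A_{j,a}$. Each of these is sampled with probability $1/a$, and $x$ meets at most $k\rho$ edges of $\mathcal T_j$. Hence $\mathbb EX_x\le\sum_{j,a}2\theta_j\le2\lambda^2$. By (F2) and a union bound, $X_x\le4\lambda^2+3\lambda$ for all $x$, outside an event of probability at most $1/(2n^2)$.

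**Conclusion.** If either exceptional event occurs, or if $S=\emptyset$, set $w=0$ and $\mathcal T=\{o\}$. Otherwise set $w=\tilde w$. In that case, take the union of the subgraph connecting $S$, the trees $F_v$ for $v\in S$, and a shortest path from $o$ to $v^*$. Let $\mathcal T$ be its breadth-first tree from $o$.

This tree contains the support of $w$ and has poise $O(\lambda^4\rho)$, which proves (a). Replacing $\tilde w$ by $w$ does not increase its norm, and it adds at most $n^{-2}$ to the error in (b). ∎

### C.2 Proof of Theorem 4.2

**Accuracy.** Since $f$ is $L$-smooth and $\gamma L\le1/2$,
$$
f(x^{(t+1)})\le f(x^{(t)})-\frac\gamma2\|\nabla f(x^{(t)})\|^2-\frac\gamma4\|y^{(t)}\|^2+\frac\gamma2\|e^{(t)}\|^2 .
$$
All second moments are finite, by induction on $t$. Summing over $t$ and applying Lemma 5.5 gives
$$
\frac1M\sum_{t<M}\mathbb E\|\nabla f(x^{(t)})\|^2\le\frac{2\Delta}{\gamma M}+\frac{\varepsilon^2}2\le\varepsilon^2 .
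$$

**Rounds.** An iteration of level $j<J$ has $n/b\le2^{j+1}$. It uses two broadcasts, one collection and $2h_j$ sampling rounds. By Lemma 2.1(b) and Theorem 4.1(a), it takes $O(\lambda^5\Lambda2^j)$ rounds. There are at most $M/2^j$ such iterations, so the levels below $J$ cost $O(\lambda^6\Lambda M)$ rounds in total.

There are at most $1+2M/n$ iterations of level $J$, and each takes $O(\lambda P+\lambda^2\Lambda)$ rounds. Since $P\le n$ and $\Lambda\ge1$, together they cost $O(\lambda P+\lambda^2\Lambda M)$. Finally, $M=O(\lambda^{3/2}\Delta L/\varepsilon^2)$, which gives the stated bound.

Every query and message is a linear combination of oracle responses and received vectors, so the method is zero-respecting. ∎

### C.3 Proofs of Corollaries 4.3–4.5

Corollary 4.3 follows from Theorems 3.1 and 4.2 and Jensen's inequality. For Corollary 4.4, use Lemma 2.2 for the upper bound and Lemma 2.3(a) for the lower bound. For Corollary 4.5, use Lemma 2.3(d), applying Corollary 4.3 to the wheel and Theorem 3.1 to the spanning tree. ∎

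## Appendix D. Proofs for Section 5

### D.1 Auxiliary Facts

**(F1)** Any set of vertices of a tree has a cyclic order in which the tree paths between consecutive vertices use each edge at most twice in total. To see this, order the vertices by their first visit in a depth-first tour, which traverses each edge twice.

**(F2)** If $X$ is a sum of independent variables with values in $[0,1]$ and $\mathbb EX\le\bar x$, then $\mathbb P(X\ge2\bar x+t)\le2^{-t}$. Indeed, $2^x\le1+x$ on $[0,1]$ gives $\mathbb E2^X\le e^{\bar x}\le4^{\bar x}$, and Markov's inequality applies.

### D.2 Proof of Lemma 5.1

Trim the sets to size $a$ to obtain a group system $\mathcal S$. Let $\mathcal T$ meet $m'>m/2$ groups, so that $m'\ge2$. Choose one vertex of $\mathcal T$ in each of these groups, and order the chosen vertices by (F1).

Each of the $m'$ connecting paths has at most $2\operatorname{rad}\mathcal T$ edges and has length greater than $\rho$. Therefore
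$$
m'\rho<2m'\operatorname{rad}\mathcal T+2\|\ell\|\deg\mathcal T\le2\pi(\mathcal T)(m'+k\|\ell\|)\le6m'\pi(\mathcal T).
$$
Hence $\pi(\mathcal S)>\rho/6$, and $\Gamma>a\sqrt m\,\rho/(6n)$. ∎

### D.3 Proof of Lemma 5.2

We work in phases, starting with the vertices of $S$ as terminals. Consider a phase with $m\ge2$ terminals. Let $z(v)$ count the paths through $v$ chosen so far in this phase, and put $\Phi:=\sum_v2^{z(v)}$.

While the number $m'$ of unpaired terminals exceeds $m/2$, define
$$
\ell(v):=\Big\lfloor\frac m{4K}\cdot\frac{2^{z(v)}}\Phi\Big\rfloor .
$$
Since $m'\ge2$, we have $1+K\|\ell\|\le1+m/4<m'$. By hypothesis, two unpaired terminals are joined by a path of length at most $r$ in the metric $d_\ell$. Pair them along this path.

The vertices of the path satisfy $\sum_v(\ell(v)+1)\le r+1\le2r$. Their weights $2^{z(v)}$ therefore sum to at most $8Kr\Phi/m$, so adding the path multiplies $\Phi$ by at most $1+8Kr/m$. A phase adds at most $m/2$ paths. Hence $\Phi\le ne^{4Kr}$ throughout, and $z(v)\le\lambda+6Kr$ for all $v$.

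At the end of the phase, discard one terminal from each pair. At most $3m/4$ terminals remain, so a single terminal is left after at most $3\lambda$ phases. Each path has at most $r$ edges and adds at most two to any degree. The union of all the paths is the required subgraph. ∎

### D.4 Proof of Lemma 5.3

Set $W_{2b}:=\mathcal N$, and treat $a=b,b/2,\dots,1$ in turn. Start from $W=W_{2a}$. While some toll $\ell$ has $|\operatorname{Light}_a(W,\ell)|>8ak\|\ell\|$, delete this nonempty set from $W$. Let $W_a$ be what remains. The second claim then holds by construction.

For the first claim, it suffices to show that $X:=W_{2a}\setminus W_a$ has at most $16b^2/a$ elements, since these bounds sum geometrically. As $a\le b$, we may assume $|X|\ge16a$.

Let $\ell^*$ be the sum of the tolls used to delete $X$. Then $8ak\|\ell^*\|\le|X|$.

We claim that every set $Y\subseteq X$ of $d_{\ell^*}$-diameter at most $R$ has at most $a$ elements. Let $v$ be an element of $Y$ that was deleted earliest, and let $W$ and $\ell$ be the set and the toll at that step. Then $Y\subseteq W$ and $d_\ell\le d_{\ell^*}$. Thus $Y\subseteq B_\ell(v,R)\cap W$, and this set has at most $a$ elements.

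We now grow balls in the metric $d_{\ell^*}$, starting from $X':=X$. Choose $v\in X'$ and the least integer $i\ge0$ such that
$$
|B_{\ell^*}(v,(i+1)\rho)\cap X'|\le2\,|B_{\ell^*}(v,i\rho)\cap X'| .
$$
Necessarily $i\le\log_2n$. Keep the smaller set as a *piece*, delete the larger set from $X'$, and repeat until $X'$ is empty. The pieces are at pairwise distance greater than $\rho$ and cover at least half of $X$. Each has diameter at most $R$, hence at most $a$ elements.

Merge the pieces greedily into groups with sizes in $[a,2a)$, leaving fewer than $a$ vertices unused. The number $m$ of groups satisfies $2am+a\ge|X|/2$, so
$$m\ge \frac{|X|}{8a}\ge\max\{2,k\|\ell^*\|\}.$$
Lemma 5.1 and (3) give $a\sqrt m<b$. Therefore $|X|\le8am<8b^2/a$. ∎

### D.5 Proof of Lemma 5.4

Let $Z$ be the given set. For $a\in\mathcal A$, put $R_a:=R\log_2(2a)$. Then $R\le R_a\le\lambda R$ and $R_{2a}=R_a+R$.

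Since $v\in Z$ is not exposed, the inequality $|B_\ell(v,R_a)\cap W_a|>a$ holds for $a=a(v)$. Let $\bar a(v)$ be the largest $a\in\mathcal A$ for which it holds, and put
$$Y_v:=B_\ell(v,R_{\bar a(v)})\cap W_{\bar a(v)}.$$
The sets $Y_v$ are at pairwise distance greater than $R^*-2\lambda R\ge\rho$.

Suppose that $\bar a(v)=a<b$. Every $u\in Y_v$ belongs to $W_{2a}$, and
$$B_\ell(u,R)\cap W_{2a}\subseteq B_\ell(v,R_{2a})\cap W_{2a}.$$
The set on the right has at most $2a$ elements, by the maximality of $\bar a(v)$. Thus $Y_v\subseteq\operatorname{Light}_{2a}(W_{2a},\ell)$, a set of size at most $16ak\|\ell\|$. The sets $Y_v$ are disjoint and have more than $a$ elements, so at most $16k\|\ell\|$ vertices of $Z$ have $\bar a(v)=a$.

Let $m$ vertices of $Z$ have $\bar a(v)=b$. If $m\ge\max\{2,k\|\ell\|\}$, then Lemma 5.1 gives $b\sqrt m<b$, which is impossible. Hence $m\le1+k\|\ell\|$. There are at most $\lambda-1$ values $a<b$ in $\mathcal A$, and summing proves the bound.

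For $\ell=0$, Lemma 5.3 shows that no vertex is exposed. This gives the last assertion. ∎

### D.6 Proof of Lemma 5.5

Put $\zeta_t:=e^{(t)}$ if $t$ has level $J$, and $\zeta_t:=e^{(t)}-e^{(t^-)}$ otherwise. At level $J$, the bound $\Lambda\ge s/n$ gives
$$\mathbb E\|\zeta_t\|^2\le \frac{s\varepsilon^2}{nh_J}\le\frac{\varepsilon^2}{2\lambda^2}.$$

At level $j<J$,
$$
\zeta_t=\sum_i\Big(w_i-\frac1n\Big)\big[\nabla f_i(x^{(t)})-\nabla f_i(x^{(t^-)})\big]+\eta_t,
$$
where $\eta_t$ is the weighted oracle noise. Given $w$ and the past, $\eta_t$ has mean zero and second moment at most $2s\varepsilon^2\|w\|^2/h_j$. The vector $w$ is independent of the past, and $2^{-j-1}\le b/n\le2^{-j}$. Smoothness of each $f_i$ and Theorem 4.1(b,c) give
$$
\mathbb E\|\zeta_t\|^2
\le C_1\lambda4^{-j}L^2\,\mathbb E\|x^{(t)}-x^{(t^-)}\|^2+\frac{\varepsilon^2}{2\lambda^2}
\le C_1\lambda2^{-j}L^2\gamma^2\sum_{t^-\le i<t}\mathbb E\|y^{(i)}\|^2+\frac{\varepsilon^2}{2\lambda^2}.
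$$

The error $e^{(t)}$ is the sum of the $\zeta_u$ along the chain $u=t,t^-,(t^-)^-,\dots$, which ends at level $J$. Levels increase strictly along the chain, so it has at most $J+1\le\lambda$ terms. Hence $\|e^{(t)}\|^2\le\lambda\sum_u\|\zeta_u\|^2$.

An index $u$ of level $j<J$ belongs only to the chains of $t\in[u,u+2^j)$. For a fixed level, the intervals $[u^-,u)$ are disjoint. Summing over $t$ and over the levels gives
$$
\sum_{t<M}\mathbb E\|e^{(t)}\|^2\le C_1\lambda^3L^2\gamma^2\sum_{t<M}\mathbb E\|y^{(t)}\|^2+\frac{M\varepsilon^2}2 .
$$
By the choice of $\gamma$, the first coefficient equals $1/4$. ∎
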